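# The Price of Duality in Randomized Smoothing: Sharp Dimension-Free Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional optimization framework of Zhang, Ye, Gong, Zhu and Liu certifies a smoothed classifier through a Lagrangian dual. The dual is tight when one perturbation is the worst case for every multiplier. We ask how much certified radius can be lost otherwise, and determine the answer over all dimensions and norms. For log-concave noise, the dual certifies at least half of the exact radius. For symmetric log-concave noise, it certifies an explicit fraction $c(p)\ge0.79$, using a closed-form multiplier that depends only on the confidence $p$. For symmetric unimodal noise, the fraction is $4(1-p)/(3-2p)$. All three bounds are sharp, the last two at every $p$. We also show that, in dimension at least two, a symmetric log-concave noise with square-integrable score has no duality gap for any norm exactly when it is elliptical or uniform on a convex body.

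## 1 Introduction

Randomized smoothing turns the confidence of a noise-averaged classifier into a robustness guarantee [2, 3]. The best such guarantee is a minimum over classifiers and perturbations. Zhang et al. [1] introduce a Lagrange multiplier and exchange the order of optimization, so that the certifier commits to a multiplier before the attacker picks a perturbation. The resulting bound is valid for every noise and every norm.

They prove that the exchange is free if a single perturbation is worst for all multipliers. They verify this for several noises matched to the $\ell_1$, $\ell_2$ and $\ell_\infty$ balls, where symmetry identifies that perturbation. In general, different attack directions call for different multipliers. Since the number of directions grows with the dimension, it is not clear that one multiplier can retain any fixed fraction of the radius.

**Our Contributions** We find the worst-case ratio of the dual radius to the exact radius for three classes of noise. In each class it is attained in the limit by explicit examples. The ratio is bounded below by a universal constant for log-concave noise, and vanishes linearly in $1-p$ for symmetric unimodal noise. We then classify, under a moment condition, the symmetric log-concave noises for which the dual is always exact.

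## 2 Related Works

**Dual Certificates** Exact certificates for Gaussian and uniform noise appear in [2] and [3]. General noises are treated by Lagrangian duality in [1], by $f$-divergences in [4], and by level-set and differential methods in [5]. Hockey-stick divergences have been described as giving optimal certificates from the confidence alone; see [5, Appendix B.2]. This is true for each fixed perturbation. Replacing each divergence by its maximum over a ball gives the dual bound studied here, which can be strictly weaker. The closest earlier result is the sufficient condition for tightness in [1, Theorem 1(III)]. We know of no earlier sharp bound on the loss when that condition fails.

**Differential Privacy** The same duality relates trade-off curves to privacy profiles [6], and [9] uses it for robustness against backdoor attacks. Zhu, Dong and Wang [7] observe that a worst-case pair of inputs need not exist. Awan and Dong [8] show that one exists, for every norm, when the noise is Gaussian or uniform on a cube. Theorem 4 supplies a converse to results of this kind. One of our extremal examples uses the staircase density of Geng and Viswanath [10].

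**Log-Concave Geometry** Our log-concave bounds rest on Prékopa's theorem [11]. The overlap function below, at multiplier one, is the functional covariogram, whose log-concavity is known [12]. We use log-concavity jointly in the shift and the logarithm of the multiplier. The classification passes through random vectors whose projections agree up to scale [14]. It then uses the uniqueness of moment measures [15], in the general form due to Rotem [16].

## 3 The Duality Gap as a Loss of Radius

### 3.1 Background

**Exact Certification** Let $\pi$ be a probability density on $\mathbb R^d$, and let $\pi_\delta(z)=\pi(z-\delta)$. We call $\pi$ *symmetric* if it is even, and *unimodal* if its superlevel sets are convex. For a confidence $p\in(0,1)$, write
$$q=1-p,\qquad w=\tfrac12+q .$$
The smallest confidence that a classifier can have after the shift $\delta$ is
$$T_\delta(p)=\min\Big\{\int f\pi_\delta:\ 0\le f\le1,\ \int f\pi=p\Big\}.$$
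Define the *overlap* and the Lagrangian by
$$m(\lambda,\delta)=\int\min(\lambda\pi,\pi_\delta),\qquad L(\lambda,\delta)=\lambda p-\int(\lambda\pi-\pi_\delta)_+=m(\lambda,\delta)-\lambda q .$$
For a fixed shift, duality holds: $T_\delta(p)=\max_{\lambda\ge0}L(\lambda,\delta)$. This is the Neyman–Pearson lemma; see [1, Appendix A.1].

**Dual Certification** For a compact set $B$ of perturbations, the primal and dual bounds of [1] are
$$P(B,p)=\min_{\delta\in B}\max_{\lambda\ge0}L(\lambda,\delta)\ \ \ge\ \ Q(B,p)=\max_{\lambda\ge0}\min_{\delta\in B}L(\lambda,\delta).$$
A *common worst-case shift* is a point of $B$ that minimizes $m(\lambda,\cdot)$ for all $\lambda$ at once. If one exists, then $P=Q$.

When $B$ is the unit ball of a norm and $p>1/2$, the two certified radii are
$$R=\sup\{r:P(rB,p)\ge\tfrac12\},\qquad R_{\rm dual}=\sup\{r:Q(rB,p)\ge\tfrac12\}.$$
No method that knows only $\pi$ and $p$ can certify more than $R$.

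### 3.2 Log-Concave Noise

Our first result says that halving the perturbation set always closes the gap.

**Theorem 1.** *Let $\pi$ be log-concave and $p\in(0,1)$.*

*I) (Convexity) For every $\theta$, the set $\{\delta:T_\delta(p)\ge\theta\}$ is convex.*

*II) (Approximate strong duality) For every compact $B$,*
$$Q(B,p)\le P(B,p)\le Q(\tfrac12B,p).$$
*In particular, $R_{\rm dual}\ge R/2$ for every norm and every $p>1/2$.*

*III) (Sharpness) The factor $1/2$ cannot be increased, even for $d=1$.*

All proofs are in Appendix A. The example in part III is asymmetric, whereas the noises in [1] are symmetric. For symmetric noise the loss is much smaller. Given $p>1/2$, let $c(p)$ be the solution in $(0,1)$ of
$$F_p(c):=(2q)^{1-c}+(w^{-c}-1)^2=1. \tag{1}$$
It exists and is unique, because $F_p$ is strictly increasing and $F_p(0)<1<F_p(1)$.

**Theorem 2.** *Fix $p\in(1/2,1)$, and put $c=c(p)$ and $\lambda_p=\big(w^2/(2q)\big)^{c}$.*

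*I) (A universal multiplier) For every symmetric log-concave $\pi$ and every $\delta$,*
$$T_\delta(p)\ge\tfrac12\quad\Longrightarrow\quad L(\lambda_p,c\delta)\ge\tfrac12 .$$
*Hence $R_{\rm dual}\ge c(p)R$ for every norm.*

*II) (Sharpness) The infimum of $R_{\rm dual}/R$ over all dimensions and all such noises equals $c(p)$, already for $\ell_1$ attacks.*

*III) (Size of the constant) We have $0.79\le\inf_pc(p)<0.8$, and $c(p)\to1$ as $p\to1$.*

**Remark** Numerically, $\inf_pc(p)\approx0.797$, near $p=0.96$. The multiplier $\lambda_p$ does not depend on the noise, its scale, the norm or the dimension. Using it in place of the grid search of [1] therefore retains at least 79% of the exact radius.

### 3.3 Unimodal Noise

The centripetal families of [1] have a pole at the origin and are not log-concave. Those built from a single norm are still symmetric and unimodal. In this larger class the loss remains dimension-free, but it behaves differently at high confidence.

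**Theorem 3.** *Fix $p\in(1/2,1)$ and put*
$$\kappa=\kappa(p)=\frac{2q}{w}=\frac{4(1-p)}{3-2p}.$$

*I) (Lower bound) For every symmetric unimodal $\pi$ and every $\delta$,*
$$T_\delta(p)\ge\tfrac12\quad\Longrightarrow\quad L(1,\kappa\delta)\ge\tfrac12 .$$
*Hence $R_{\rm dual}\ge\kappa(p)R$ for every norm.*

*II) (Sharpness) The infimum of $R_{\rm dual}/R$ over all dimensions and all such noises equals $\kappa(p)$, already for $\ell_2$ attacks.*

The choice $\lambda=1$ is the total variation certificate. So, in the worst case over this class, optimizing the multiplier gains nothing over total variation. Table 1 compares the two constants.

| Confidence $p$ | 0.6 | 0.75 | 0.9 | 0.96 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| Symmetric log-concave, $c(p)$ | 0.95 | 0.88 | 0.81 | 0.80 | 0.81 | 0.84 |
| Symmetric unimodal, $\kappa(p)$ | 0.89 | 0.67 | 0.33 | 0.15 | 0.039 | 0.004 |

*Table 1: The worst-case value of $R_{\rm dual}/R$, rounded.*

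## 4 Noise Without a Duality Gap

Call $\pi$ *gap-free* if $P(B,p)=Q(B,p)$ for every norm ball $B$ and every $p\in(0,1)$.

Suppose that $\pi$ has bounded variation, as every log-concave density does. Let $\nabla\pi$ be the absolutely continuous part of its gradient. The *score* is $Y=-\nabla\pi(Z)/\pi(Z)$, where $Z\sim\pi$.

**Theorem 4.** *Let $d\ge2$, and let $\pi$ be symmetric and of bounded variation, with $\mathbb E\|Y\|_2^2<\infty$.*

*I) (Necessary condition) If $\pi$ is gap-free, then some invertible linear image of $Y$ is rotation invariant.*

*II) (Classification) If $\pi$ is log-concave, the following are equivalent:*

- *(a) $\pi$ is gap-free.*
- *(b) Every compact set has a common worst-case shift.*
- *(c) Either $\pi(z)=\phi(\|Az\|_2)$ for some function $\phi$ and invertible matrix $A$, or $\pi$ is uniform on a convex body.*

Part I applies to all three non-Euclidean families of [1]. This includes the mixed-norm family, which need not be unimodal.

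**Corollary 1.** *For $0<k<d-2$ and $b,\sigma>0$, none of the densities proportional to*
$$\|z\|_1^{-k}e^{-\|z\|_1/b},\qquad \|z\|_\infty^{-k}e^{-\|z\|_\infty^2/(2\sigma^2)},\qquad \|z\|_\infty^{-k}e^{-\|z\|_2^2/(2\sigma^2)}$$
*is gap-free.*

This is consistent with [1], whose tightness results pair each noise with a particular norm.

**Remark** The moment condition permits jumps at the boundary of the support, as in truncated Gaussians. It excludes densities that vanish like a power $0<\alpha\le1$ of the distance to the boundary. We have not proved the classification without it. Theorems 1–3 need no such condition.

## 5 Conclusion

We determined how much radius can be lost by exchanging the minimum and the maximum in the framework of [1]. For symmetric log-concave noise, the loss is at most 21% and disappears as the confidence tends to one. For symmetric unimodal noise, almost all of the radius can be lost in the same limit. It remains open whether Theorem 4(II) holds when the score has infinite variance.

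## A Proofs

### A.1 Properties of the Overlap

**Lemma 1.**

- *(a) The function $m(\cdot,\delta)$ is nondecreasing, concave and 1-Lipschitz, with $0\le m\le\min(\lambda,1)$. Replacing $\pi$ by $\pi'$ changes $m$ by at most $(1+\lambda)\|\pi-\pi'\|_{L^1}$. Replacing $\delta$ by $\delta'$ changes $m$, and hence $T_\delta(p)$, by at most $\|\pi_\delta-\pi_{\delta'}\|_{L^1}$.*
- *(b) If $\pi$ is symmetric, then $m(\lambda,-\delta)=m(\lambda,\delta)=\lambda m(1/\lambda,\delta)$. If also $p>1/2$, $\lambda<1$ and $L(\lambda,\delta)\ge1/2$, then $L(1/\lambda,\delta)\ge1/2$.*
- *(c) If $\pi$ is symmetric and unimodal, then $m(\lambda,t\delta)$ is nonincreasing in $t\ge0$.*
- *(d) If $\pi$ is log-concave, then $(a,\delta)\mapsto m(e^a,\delta)$ is log-concave. In particular,*
$$m(\lambda^c,c\delta)\ge m(\lambda,\delta)^c\qquad(0<c\le1). \tag{2}$$

*Proof.* Part (a) follows by integrating pointwise properties of the minimum.

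The identities in (b) come from the substitutions $z\mapsto-z$ and $z\mapsto\delta-z$. They give
$$L(1/\lambda,\delta)=\frac{m(\lambda,\delta)-q}{\lambda}\ge q+\frac{1/2-q}{\lambda}\ge\frac12 .$$

For the rest we use Prékopa's theorem [11]: marginals of log-concave functions are log-concave. For (c), which is Anderson's inequality [13], write
$$m(\lambda,t\delta)=\int_0^\infty\operatorname{vol}\big(\{\lambda\pi>s\}\cap(\{\pi>s\}+t\delta)\big)\,ds .$$
Each integrand is even and log-concave in $t$, so it is nonincreasing for $t\ge0$.

For (d), the function $\min(e^a\pi(z),\pi(z-\delta))$ is log-concave in $(a,\delta,z)$, and we integrate out $z$. Interpolating with $m(1,0)=1$ gives (2). ∎

### A.2 Proof for Theorem 1

**Part I.** We may assume $\theta>0$. The set
$$\{(a,\delta):\log m(e^a,\delta)\ge\log(\theta+qe^a)\}$$
is convex, since the left side is concave and the right side is convex. Its projection to the $\delta$ coordinates is $\{\delta:T_\delta(p)\ge\theta\}$.

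**Part II.** Let $\theta=P(B,p)\le p$. The case $\theta=0$ is trivial, so assume $\theta>0$ and put $\Lambda=\theta(1-\theta)/(pq)$.

Given $\delta\in B$, choose $\mu$ with $m(\mu,\delta)\ge\theta+\mu q$. Since $m(\mu,\delta)\le\min(\mu,1)$, we have $\theta/p\le\mu\le(1-\theta)/q$. If $\mu\le\Lambda$, monotonicity gives
$$m(\Lambda,\delta)\ge\theta+\mu q\ge\theta/p .$$
If $\mu>\Lambda$, concavity gives
$$m(\Lambda,\delta)\ge\Lambda\Big(\frac\theta\mu+q\Big)\ge\frac{\Lambda q}{1-\theta}=\frac\theta p .$$
In both cases, (2) yields
$$L(\sqrt\Lambda,\delta/2)\ge\sqrt{\theta/p}-q\sqrt\Lambda=\sqrt{\theta/p}\,\Big(1-\sqrt{q(1-\theta)}\Big)\ge\theta .$$
The last step uses $\sqrt{p\theta}+\sqrt{q(1-\theta)}\le1$, which is Cauchy–Schwarz. As $\Lambda$ does not depend on $\delta$, we obtain $Q(\frac12B,p)\ge\theta$.

**Part III.** Take $\pi(z)=e^{-z}\mathbf 1_{z\ge0}$ and $B=[-1,1]$. For $t\ge0$,
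$$m(\lambda,t)=\min(\lambda e^{-t},1),\qquad m(\lambda,-t)=\min(\lambda,e^{-t}).$$
Therefore
$$P(rB,p)=\min\{(1-qe^r)_+,\,pe^{-r}\},\qquad Q(rB,p)=(e^{-r}-q)_+ .$$
Since $4pq\le1$, this gives $R=\log(2p)$ and $R_{\rm dual}=-\log(3/2-p)$. The ratio $R_{\rm dual}/R$ tends to $1/2$ as $p\downarrow1/2$. ∎

### A.3 Proof for Theorem 2

Put $\Lambda=w^2/(2q)\ge1$. Expanding (1) shows that, for every $r$,
$$w^r-q\Lambda^r=\tfrac12+\tfrac12w^{2r}\big(1-F_p(r)\big). \tag{3}$$

**Part I.** Choose $\mu$ with $m(\mu,\delta)\ge\frac12+\mu q$. By Lemma 1(b), we can take $\mu\ge1$. We claim that $m(\Lambda,\delta)\ge w$.

If $\mu\le\Lambda$, the claim follows from monotonicity. Suppose $\mu>\Lambda$. By Lemma 1(b) and (d), the function $a\mapsto e^{-a/2}m(e^a,\delta)$ is even and log-concave, hence nonincreasing for $a\ge0$. With the AM–GM inequality, this gives
$$m(\Lambda,\delta)\ge\sqrt{\Lambda/\mu}\,\big(\tfrac12+\mu q\big)\ge\sqrt{2q\Lambda}=w .$$
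Now (2) and (3) give $L(\Lambda^c,c\delta)\ge w^c-q\Lambda^c=\frac12$, and $\Lambda^c=\lambda_p$.

**Part II.** Fix $r\in(c(p),1)$. On $\mathbb R\times\mathbb R^n$, let $\pi$ be the product of the Laplace density $\frac12e^{-|t|}$ and the uniform density on $[-\frac12,\frac12]^n$. Direct integration gives
$$m(\lambda,(t,0))=\min\big(\lambda,1,\sqrt\lambda\,e^{-|t|/2}\big),\qquad m(\lambda,(0,v))=\min(\lambda,1)\prod_i(1-|v_i|)_+ .$$
Let $\rho=1-w^{1/n}$, and set
$$\delta_1=\big(\log\tfrac1{2q},0,\dots,0\big),\qquad \delta_2=(0,\rho,\dots,\rho).$$
Then $L(1/(2q),\delta_1)=L(1,\delta_2)=\frac12$.

Complete these vectors to a basis $\delta_1,\dots,\delta_{n+1}$. Since $T_0(p)=p>\frac12$, the added vectors can be taken short enough that $T_{\delta_i}(p)\ge\frac12$. For $B=\operatorname{conv}\{\pm\delta_i\}$, Theorem 1(I) gives $R\ge1$.

Put $\omega_n=(1-r\rho)^n$, so that $\omega_n\to w^r$. Testing the dual on $r\delta_1$ and $r\delta_2$ gives
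$$Q(rB,p)\le\max_{\lambda\ge0}\Big[\min\big(\sqrt\lambda\,(2q)^{r/2},\omega_n\big)-\lambda q\Big].$$
The two terms in the minimum meet at $\lambda_0=\omega_n^2(2q)^{-r}$. The function $\sqrt\lambda(2q)^{r/2}-\lambda q$ increases up to $\lambda=(2q)^{r-2}$, which exceeds $\lambda_0$. So the maximum is attained at $\lambda_0$, and by (3),
$$Q(rB,p)\le\omega_n-q\lambda_0\ \longrightarrow\ w^r-q\Lambda^r<\tfrac12 .$$
Thus $R_{\rm dual}\le r$ for large $n$. A linear change of variables takes $B$ to the $\ell_1$ ball and preserves symmetry, log-concavity and both radii.

**Part III.** Put $x=2q$. Then
$$F_p(0.79)=x^{0.21}+G(x),\qquad G(x)=\Big(\big(\tfrac2{1+x}\big)^{0.79}-1\Big)^2 .$$
On $[0,1]$, $G$ is the square of a nonnegative convex function, so it is convex. Bounding $x^{0.21}$ by its tangent at $x_0$ gives the convex upper bound
$$x_0^{0.21}\,(0.79+0.21\,x/x_0)+G(x).$$
It therefore suffices to check this bound at the endpoints of three intervals.

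| Interval | $x_0$ | Endpoint values, rounded up |
|---|---|---|
| $[0,\,0.12]$ | $0.08$ | $0.997,\ 0.988$ |
| $[0.12,\,0.4]$ | $0.2$ | $0.991,\ 0.969$ |
| $[0.4,\,1]$ | $1$ | $0.980,\ 1$ (exact) |

Hence $F_p(0.79)\le1$, that is, $c(p)\ge0.79$. Next, $F_{0.96}(0.8)>0.603+0.405>1$, so $c(0.96)<0.8$. Finally, for fixed $c\in(0,1)$ we have $F_p(c)\to(2^c-1)^2<1$ as $p\to1$. Therefore $c(p)\to1$. ∎

### A.4 Proof for Theorem 3

#### A.4.1 The Lower Bound

**Lemma 2.** *If $\pi$ is unimodal, $\lambda\ge1$ and $0<c\le1$, then*
$$m(\lambda,\delta)+m(\lambda,-\delta)\le\big(2+(\lambda-1)c\big)\,m(1,c\delta).$$

*Proof.* We may assume $\delta\ne0$. By Fubini's theorem on lines parallel to $\delta$, it suffices to prove the inequality for an integrable unimodal function $g$ on $\mathbb R$, with $\delta=1$.

Let $g$ be nondecreasing to the left of $t_0$ and nonincreasing to its right. The difference $g(t)-g(t-c)$ is nonnegative for $t<t_0$, nonincreasing on $(t_0,t_0+c)$, and nonpositive afterwards. So there is $b\in[t_0,t_0+c]$ such that it is nonnegative before $b$ and nonpositive after $b$, almost everywhere. Consequently,
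$$\int\min(g(t),g(t-c))\,dt=A_-+A_+,\qquad A_-=\int_{-\infty}^{b-c}g,\quad A_+=\int_b^\infty g .$$

Let $I=(b-c,b)$ and $S=\bigcup_{j\ge0}(I+j)$. Then
$$\int\min(\lambda g(t+1),g(t))\,dt\le\int_{S^c}g+\lambda\int_{S+1}g=A_-+A_++(\lambda-1)\sum_{j\ge1}\int_{I+j}g .$$
Since $g$ is nonincreasing beyond $b$, we have $\int_{I+j}g\le c\int_{b+j-1}^{b+j}g$ for $j\ge1$. The sum is therefore at most $cA_+$.

The reflected argument, with the same interval $I$, bounds the overlap for the opposite shift by $A_-+A_++(\lambda-1)cA_-$. Adding the two bounds proves the lemma. ∎

To prove part I, use Lemma 1(b) to choose $\lambda\ge1$ with
$$m(\lambda,\delta)\ge\tfrac12+\lambda q=w\big(1+(\lambda-1)\kappa/2\big).$$
Symmetry and Lemma 2 give $m(1,\kappa\delta)\ge w$, which is the claim.

#### A.4.2 Realizing Mixtures of Overlaps

For sharpness, we first show that averages of one-dimensional overlaps can be approximated by a single unimodal noise. Write $m_g$ for the overlap of a density $g$.

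**Lemma 3.** *Let $g_1,\dots,g_N$ be symmetric unimodal densities on $\mathbb R$. Let $v_j\in\mathbb R^2\setminus\{0\}$, and let $\omega_j\ge0$ sum to one. Put*
$$M(\lambda,\delta)=\sum_j\omega_j\,m_{g_j}(\lambda,\langle v_j,\delta\rangle).$$
*For all $\varepsilon,\Lambda>0$, there are $n$ and a symmetric unimodal density on $\mathbb R^2\times\mathbb R^n$ whose overlap satisfies*
$$|m(\lambda,(\delta,0))-M(\lambda,\delta)|\le\varepsilon\qquad(0\le\lambda\le\Lambda,\ \|\delta\|_2\le1).$$

*Proof.* Let $v_j^\perp$ be a unit vector perpendicular to $v_j$. The planar density proportional to $g_j(\langle v_j,x\rangle)\mathbf 1\{|\langle v_j^\perp,x\rangle|\le\ell\}$ has overlap
$$m_{g_j}(\lambda,\langle v_j,\delta\rangle)\,\Big(1-\frac{|\langle v_j^\perp,\delta\rangle|}{2\ell}\Big)_+ .$$
Take $\ell$ large, and approximate $g_j$ in $L^1$ by a finite mixture of uniform densities on centered intervals. By Lemma 1(a), this yields planar densities $h_j$ such that $\sum_j\omega_jm_{h_j}$ is within $\varepsilon/2$ of $M$ on the required range. Each $h_j$ is a finite mixture of uniform densities on nested centered rectangles $K_{j1}\subset K_{j2}\subset\cdots$.

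Let $D$ be the Euclidean unit ball of $\mathbb R^n$, and let $S_j=jD\setminus(j-1)D$. The shells $S_j$ are disjoint. Hence the density
$$\tilde\pi=\sum_j\omega_j\,h_j\otimes\operatorname{Unif}(S_j)$$
has overlap exactly $\sum_j\omega_jm_{h_j}(\lambda,\delta)$ at the shift $(\delta,0)$.

It remains to make $\tilde\pi$ unimodal. Let $K$ be a centered disc containing all the rectangles, and put
$$C_{ji}=\operatorname{conv}\big((K_{ji}\times jD)\cup(K\times(j-1)D)\big).$$
These symmetric convex bodies increase in the lexicographic order of $(j,i)$, because $C_{ji}\subset K\times jD\subset C_{j+1,1}$.

Fix $\tau\in(0,1)$. If $(x,y)\in C_{ji}$ and $\|y\|_2\ge j-\tau$, then $x\in(1-\tau)K_{ji}+\tau K$. Therefore
$$\frac{\operatorname{vol}C_{ji}}{\operatorname{vol}(jD)}\le\operatorname{area}\big((1-\tau)K_{ji}+\tau K\big)+(1-\tau/j)^n\operatorname{area}K .$$
Also $C_{ji}\supset K_{ji}\times S_j$ and $\operatorname{vol}S_j/\operatorname{vol}(jD)\to1$. Letting $n\to\infty$ and then $\tau\to0$ shows that $\operatorname{vol}C_{ji}/\operatorname{vol}(K_{ji}\times S_j)\to1$.

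In $\tilde\pi$, replace each $\operatorname{Unif}(K_{ji}\times S_j)$ by $\operatorname{Unif}(C_{ji})$. The result is symmetric and unimodal, since the bodies are nested. Its $L^1$ distance from $\tilde\pi$ tends to zero, so Lemma 1(a) completes the proof. ∎

#### A.4.3 Sharpness

Fix $r\in(\kappa,1)$. Since $wr/2>q$, we can choose $\eta\in(0,r)$ with
$$(1+q)\eta<q\,(wr/2-q). \tag{4}$$

**Strips.** Let $\Gamma=\{(s,t):s^2+t^2=1,\ |t|\ge\eta\}$. We construct a finite sum
$$U(\delta)=\sum_jb_j\,(1-|\langle v_j,\delta\rangle|)_+,\qquad b_j>0,$$
such that
$$U(re_1)=0,\qquad U(re_2)=q+\eta,\qquad U>q\ \text{ on }\Gamma .$$
Take $b_1=q+\eta$ and $v_1=e_1/r$. This term has the required values at $re_1$ and $re_2$, and it exceeds $q$ near $\pm e_2$.

Every other $\delta\in\Gamma$ has two nonzero coordinates. So there is $v\perp\delta$ whose coordinates both have absolute value at least $1/r$. The term $(1-|\langle v,\cdot\rangle|)_+$ vanishes at $re_1$ and $re_2$, and exceeds $q$ near $\delta$. By compactness, finitely many such terms suffice.

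**Staircase.** For $\gamma>0$, consider the density
$$g(t)=H(1+\gamma)^{-\lceil|t|-r/2\rceil},\qquad H=\frac{\gamma}{2+\gamma r}.$$
A shift of length at most one changes $g$ by a factor of at most $1+\gamma$. Also, $g=H$ on $[-r/2,r/2]$. Hence
$$m_g(1+\gamma,t)=1\quad(|t|\le1),\qquad m_g(1,t)=1-H|t|\quad(|t|\le r).$$

Put $W=w+\eta\gamma$ and $\omega_0=1-W-\gamma\sum_jb_j$, which is positive for small $\gamma$. Define
$$M(\lambda,(s,t))=W\,m_g(\lambda,t)+\min(\lambda,1)\Big[\gamma\,U(s,t)+\omega_0\big(1-|s+t|/r\big)_+\Big].$$
This has the form required by Lemma 3, because the uniform density on $[-\frac12,\frac12]$ has overlap $\min(\lambda,1)(1-|t|)_+$. Write $\tilde L=M-\lambda q$.

**Primal bound.** Let $\delta=(s,t)$ lie on the unit circle. If $|t|\ge\eta$, then
$$\tilde L(1+\gamma,\delta)\ge W+\gamma q-(1+\gamma)q=\tfrac12+\eta\gamma .$$
If $|t|<\eta$, then $H\le\gamma/2$ gives
$$\tilde L(1,\delta)\ge W-H\eta-q\ge\tfrac12+\eta\gamma/2 .$$

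**Dual bound.** For $\lambda\ge1$, using that $M$ is 1-Lipschitz in $\lambda$,
$$\tilde L(\lambda,re_1)=\tfrac12+\eta\gamma-(\lambda-1)q,$$
$$\tilde L(\lambda,re_2)\le\tfrac12+\eta\gamma+\gamma(q+\eta)-WHr+(\lambda-1)p .$$
Averaging with weights $p$ and $q$ eliminates $\lambda$:
$$\min_{i=1,2}\tilde L(\lambda,re_i)\le\frac12+\gamma\Big[(1+q)\eta-q\Big(\frac{Wr}{2+\gamma r}-q\Big)\Big].$$
By (4), the bracket is negative for small $\gamma$. Fix such a $\gamma$.

**Conclusion.** Both bounds have uniform positive margins. Apply Lemma 3 with $\Lambda=\max(1+\gamma,1/(2q))$ and with $\varepsilon$ smaller than both margins.

The resulting noise has $T_{(\delta,0)}(p)>\frac12$ on the unit circle, and hence on the unit disc by Lemma 1(c). By continuity, the same holds on a sufficiently thin centered ellipsoid $B$ containing the disc. Thus $R\ge1$.

No $\lambda\in[1,1/(2q)]$ achieves $L\ge\frac12$ at both $re_1$ and $re_2$. Larger multipliers fail because $m\le1$, and smaller ones then fail by Lemma 1(b). Thus $R_{\rm dual}\le r$. A linear change of variables takes $B$ to the $\ell_2$ ball. ∎

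### A.5 Proof for Theorem 4

#### A.5.1 Small Shifts

We use the first-order loss of confidence, which also underlies the differential method of [5].

Let $\beta(u)$ be the mass of the positive part of the singular component of the measure $\partial_u\pi$. Let $\xi_u$ be the quantile function of $\langle Y,u\rangle$. Recall that $\nabla\pi=0$ almost everywhere on $\{\pi=0\}$.

**Lemma 4.** *Let $\pi$ be symmetric and of bounded variation, and let $p\in(0,1)$. Locally uniformly in $u$,*
$$\lim_{\varepsilon\downarrow0}\frac{p-T_{\varepsilon u}(p)}{\varepsilon}=J(u,p):=\beta(u)-\int_0^p\xi_u(s)\,ds .$$
*The function $J$ is concave in $p$. It is even, convex and positively homogeneous in $u$, and it is positive for $u\ne0$.*

*Proof.* Substituting $\lambda=1+\varepsilon a$ gives
$$\frac{p-T_{\varepsilon u}(p)}\varepsilon=\min_{a\ge-1/\varepsilon}\big[\Phi_\varepsilon(a)-ap\big],\qquad \Phi_\varepsilon(a)=\int\Big(a\pi+\frac{\pi-\pi_{\varepsilon u}}\varepsilon\Big)_+ .$$
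Let $\mathcal A_\varepsilon$ average a measure over its translates by $s\varepsilon u$, for $s\in[0,1]$. Then $(\pi-\pi_{\varepsilon u})/\varepsilon=\mathcal A_\varepsilon\partial_u\pi$, and $\mathcal A_\varepsilon\pi\to\pi$ in $L^1$.

The mass of the positive part of a measure does not increase under averaging. It is also lower semicontinuous under weak convergence. Applying both facts to $a\pi+\partial_u\pi$ yields
$$\Phi_\varepsilon(a)\longrightarrow\Phi(a,u):=(a\pi+\partial_u\pi)_+(\mathbb R^d)=\mathbb E\big(a-\langle Y,u\rangle\big)_++\beta(u).$$
These functions are convex in $a$, and $\Phi(a,u)-ap\to\infty$ as $|a|\to\infty$. So the minima converge. The limiting minimum is attained at $a=\xi_u(p)$ and equals $J(u,p)$.

By Lemma 1(a) and bounded variation, the difference quotients are uniformly Lipschitz in $u$. The convergence is therefore locally uniform.

Since $\xi_u$ is nondecreasing, $J$ is concave in $p$. Convexity and homogeneity in $u$ follow from the joint convexity and homogeneity of $\Phi$. Evenness follows from Lemma 1(b).

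Finally, $\langle Y,u\rangle$ has mean zero by symmetry. Thus $-\int_0^p\xi_u\ge0$, with equality only if $\langle Y,u\rangle=0$ almost surely. If $J(u,p)=0$, it follows that $\partial_u\pi\le0$. This is impossible for a probability density unless $u=0$. ∎

#### A.5.2 Proof for Part I

The function $Q(B,\cdot)$ is convex, being a maximum of affine functions of $p$. If $\pi$ is gap-free, $P(B,\cdot)$ is therefore convex for every norm ball. By Lemma 1(a) and approximation, this extends to $B=\varepsilon\operatorname{conv}\{\pm u,\pm v\}$.

So $(p-P(B,p))/\varepsilon$ is concave in $p$. Letting $\varepsilon\to0$ in Lemma 4 shows that
$$p\longmapsto\max\{J(u,p),J(v,p)\}\quad\text{is concave for all }u,v. \tag{5}$$

Fix $u\ne0$ and a point $p_0$ where both $J(u,\cdot)$ and $J(e_1,\cdot)$ are differentiable. Take $v=te_1$, with $t=J(u,p_0)/J(e_1,p_0)$. The two functions in (5) then agree at $p_0$. Their derivatives must agree too, since otherwise their maximum would have a convex corner.

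Hence $\log J(u,\cdot)$ and $\log J(e_1,\cdot)$ have the same derivative almost everywhere. Both are locally Lipschitz on $(0,1)$, so
$$J(u,p)=N(u)\,J(e_1,p)$$
for some $N(u)>0$ independent of $p$. Differentiating in $p$, and then comparing the remaining terms, gives
$$\langle Y,u\rangle\ \overset{d}{=}\ N(u)\,Y_1,\qquad \beta(u)=N(u)\,\beta(e_1). \tag{6}$$

If $Y=0$ almost surely, part I holds. Otherwise (6) gives $\mathbb EY_1^2>0$, and
$$N(u)^2=\mathbb E\langle Y,u\rangle^2/\,\mathbb EY_1^2$$
is a positive definite quadratic form. This is the only use of the moment condition.

Choose $A$ with $N(Au)=\|u\|_2$. All unit projections of $A^\top Y$ then have the same law. By the Cramér–Wold theorem, $A^\top Y$ is rotation invariant.

#### A.5.3 Proof for Part II

**(c) implies (b).** If $\pi$ is uniform on $K$, then
$$m(\lambda,\delta)=\min(\lambda,1)\,\frac{\operatorname{vol}(K\cap(K+\delta))}{\operatorname{vol}K},$$
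and we take a shift that minimizes the second factor. If $\pi=\phi(\|A\cdot\|_2)$, then $m$ depends on $\delta$ only through $\|A\delta\|_2$. By Lemma 1(c), we can take a shift that maximizes this quantity.

**(b) implies (a).** For a common worst-case shift $\delta^*$, we have $Q(B,p)=T_{\delta^*}(p)\ge P(B,p)$.

**(a) implies (c).** Take $\pi$ upper semicontinuous, with support $K$ and outer normal $n_K$. Let $\nu$ be the image under $n_K$ of the measure $\pi\,d\mathcal H^{d-1}|_{\partial K}$. We use three published facts.

1. The distributional gradient of $\pi$ is the finite measure $\nabla\pi\,dz-n_K\,\pi\,d\mathcal H^{d-1}|_{\partial K}$ [16, Propositions 1.6 and 2.5].
2. Two upper semicontinuous log-concave densities with the same score law and the same $\nu$ are translates of each other [16, Corollary 3.3].
3. An even finite measure $\nu$ on the sphere is determined by the function $u\mapsto\int|\langle\theta,u\rangle|\,d\nu(\theta)$ [17, Section 3.5].

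If $Y=0$ almost surely, then the locally Lipschitz function $\log\pi$ is constant on the interior of $K$. So $\pi$ is uniform on a convex body.

Otherwise, replace $\pi$ by $|\det A|\,\pi(A\cdot)$, with $A$ as in the proof of part I. Its score is $A^\top Y$, which is rotation invariant. By (6), its function $\beta$ is a multiple of $\|u\|_2$. Fact 1 and symmetry give
$$\beta(u)=\tfrac12\int|\langle\theta,u\rangle|\,d\nu(\theta).$$
By Fact 3, $\nu$ is rotation invariant as well.

For every orthogonal $O$, Fact 2 now shows that $\pi(O\cdot)$ is a translate of $\pi$. Both densities have mean zero, so they coincide. The transformed density is therefore radial, which proves (c). ∎

### A.6 Proof for Corollary 1

In all three cases, the score at $z$ is $O(\|z\|_2+\|z\|_2^{-1})$. Since $k<d-2$, the density lies in $W^{1,1}$ and its score is square-integrable.

The score is nonzero almost surely, and its law is invariant under signed permutations of the coordinates. Its covariance is thus a positive multiple of the identity. If the density were gap-free, the linear map in Theorem 4(I) would be a multiple of an orthogonal map. So $Y$ itself would be rotation invariant.

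For the first two families, $Y$ lies on finitely many lines through the origin, a contradiction.

For the third, the score is $z/\sigma^2+(k/z_i)e_i$ almost everywhere, where $i$ maximizes $|z_i|$. Hence
$$\|Y\|_\infty\ge\frac{|z_i|}{\sigma^2}+\frac k{|z_i|}\ge\rho:=\frac{2\sqrt k}{\sigma}.$$
The score is continuous at $z=\sigma\sqrt k\,e_1$, where it equals $\rho e_1$. So the support of $Y$ contains $\rho e_1$ but not its rotation $\rho(1,\dots,1)/\sqrt d$. This again contradicts rotation invariance. ∎
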